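# Shape constrained kernel density estimation: an exact condition for equivalence and new normal limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex and log-concave density estimators can be obtained by rearranging the derivative of a kernel estimator, or of its logarithm, and integrating again. Birke (2008) proved that they are asymptotically equivalent to the kernel estimator at points of nonzero curvature, for bandwidths that exceed the optimal order $n^{-1/5}$ by a power of $n$. We consider densities that are Lipschitz and positive on a compact interval, compactly supported kernels, and bandwidths $h\to0$ with $nh^3/\log^2n\to\infty$. For integration from the left endpoint we give a necessary and sufficient condition for the equivalence, without any curvature assumption. We also show that the convex estimator, and the logarithm of the log-concave one, always differ from a normal variable by $O_P((nh)^{-1/2})$. For the unsmoothed rearrangement, a nonnegative kernel and a convex density with continuous positive second derivative near the point, asymptotic normality holds if and only if $nh^5$ has no limit point in $(0,\infty)$. Curvature vanishing like a power and linear pieces are treated as well.

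**Key words:** Asymptotic normality, convexity, log-concavity, monotone rearrangements, nonparametric density estimation

## Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$, and let

$$\hat f(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}{h}\Big)\tag{1}$$

be the kernel estimator. If $f$ is convex or log-concave, one would like an estimator of the same shape. Least squares and likelihood estimators have this property. Their pointwise limits are not normal; see Groeneboom, Jongbloed and Wellner (2001), Balabdaoui, Rufibach and Wellner (2009) and, for linear pieces, Chen and Wellner (2016).

Another approach corrects (1) in a second step. Anevski and Hössjer (2006) find the limit of the greatest convex minorant of $\hat f$ for $h$ of order $n^{-1/5}$. Westling, van der Laan and Carone (2020) give sufficient conditions for an isotonic correction to be negligible, and Chen et al. (2021) study order and contraction properties of several corrections. Limit theory for monotone rearrangements of estimators with a strictly monotone target is due to Dette, Neumeyer and Pilz (2006) and Anevski and Fougères (2019). Dette, Kroll and Volgushev (2026) obtain Gaussian limits for two flat targets, the uniform density and the derivative of the independence copula. Their work, and the laws of large numbers for convex rearrangements of Gaussian processes in Davydov and Thilly (2002), are closest to our result on linear pieces.

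Following Birke and Dette (2007), Birke (2008) rearranges the derivative of $\hat f$ or of $\log\hat f$, with a second smoothing parameter $h_d$. Her Theorems 2 and 3 show that the resulting estimators behave like $\hat f(x)$ up to $o_P((nh)^{-1/2})$. She assumes two continuous derivatives, nonzero curvature, and

$$nh^{5+\delta}=O(1),\qquad \frac{h_d}{h^{1+\delta/4}}\to0,\qquad \frac{(\log h^{-1})^{1/2}}{nh^3h_d^2}\to0 .\tag{2}$$

These conditions force $\delta>0$ and $nh^{5+\delta/2}\to\infty$. They exclude the optimal bandwidth $h\asymp n^{-1/5}$, as her Remark 2 notes, and all smaller ones. We know of no later improvement for these estimators.

This paper determines when the equivalence holds and what replaces it. We assume that $f$ is Lipschitz and positive on a compact interval, that $K$ has compact support, and that $nh^3/\log^2n\to\infty$.

- Theorem 1 gives an explicit condition that is necessary and sufficient for the equivalence when the integration starts at the left endpoint. It needs no second derivative and no curvature.
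- Theorem 2 shows, in the same generality, that the convex estimator is a normal variable plus a term of order $O_P((nh)^{-1/2})$.
- Theorem 3 treats convex $f$ with $f''(t)\asymp|t-x|^{\gamma-1}$ near $x$, for $K\ge0$, $h_d\to0$ and the same starting point. Equivalence holds exactly when $nh^{3+2\gamma}\to\infty$ and $nh^{3-2\gamma}h_d^4\to0$. If $h_d=O((nh^3)^{-1/2})$, normality is lost when $nh^{3+2\gamma}\asymp1$, but it returns at a new rate for smaller bandwidths. It also holds inside linear pieces.
- Theorem 4 transfers these results to the log-concave estimator.

Section 1 recalls the rearrangements and derives a variational formula for them. Section 2 contains the theorems and their proofs. Section 3 gives examples.

## 1 Rearrangements

Let $g$ be absolutely continuous on $A=[a_l,a_u]$. Let $h_d\ge0$, and let $\zeta$ have a symmetric density $K_d$ supported in $[-1,1]$. The increasing rearrangement $q$ of $g'$, smoothed if $h_d>0$, is the generalized inverse of

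$$\phi_{h_d}(g')(s)=a_l+\int_AP\big(g'(t)+h_d\zeta\le s\big)\,dt .$$

The convex rearrangement of $g$ with anchor $a\in A$ is the convex function

$$\rho_{h_d}(g)(x,a)=g(a)+\int_a^xq(t)\,dt .\tag{3}$$

The concave rearrangement is $-\rho_{h_d}(-g)$.

Put $\psi(y)=E(y+h_d\zeta)_+$. This function is nonnegative, nondecreasing, convex and 1-Lipschitz, and $\psi(y)=y+\psi(-y)$. Define

$$M_g(x,s)=\int_{a_l}^x\psi(g'(t)-s)\,dt+\int_x^{a_u}\psi(s-g'(t))\,dt,\qquad D_g(x)=\inf_sM_g(x,s).\tag{4}$$

The next lemma is a form of the classical variational formula for integrated quantiles; see Rockafellar and Uryasev (2000).

**Lemma 1.** *For $x,a\in A$,*

$$\rho_{h_d}(g)(x,a)=g(x)-D_g(x)+D_g(a).$$

*Moreover $D_g\ge0$, $D_g(a_l)=0$, and $|D_g(x)-D_{\tilde g}(x)|\le\int_A|g'-\tilde g'|$.*

**Proof.** Since $q$ is nondecreasing,

$$\int_{a_l}^xq=\sup_s\Big\{s(x-a_l)-\int_A(s-q)_+\Big\}.$$

By equimeasurability, $\int_A(s-q)_+=\int_A\psi(s-g')$. The identity $\psi(y)=y+\psi(-y)$ turns the expression in braces into $g(x)-g(a_l)-M_g(x,s)$. Hence $\int_{a_l}^xq=g(x)-g(a_l)-D_g(x)$, which gives the formula and $D_g(a_l)=0$. The other claims hold because $\psi$ is nonnegative and 1-Lipschitz. □

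## 2 Shape constrained estimators

We use the following assumptions.

- **(A1)** On $[0,1]$, the density $f$ is Lipschitz and almost everywhere positive.
- **(A2)** $K$ is absolutely continuous on $\mathbb R$ and vanishes outside $[-1,1]$. Its derivative has bounded variation, $\int K=1$ and $\int yK(y)\,dy=0$.
- **(A3)** $h\to0$ and $nh^3/\log^2n\to\infty$. The sequence $h_d\ge0$ is arbitrary.

All rearrangements are taken on $A=[h,1-h]$, because $\hat f'$ need not be consistent within distance $h$ of an endpoint of the support. The point $x\in(0,1)$ is fixed. The anchor $a$ is either fixed in $(0,1)$ or equal to $a_l=h$. Positive constants $c,C$ do not depend on $n$, and inequalities are meant for large $n$. Write

$$K_h=h^{-1}K(\cdot/h),\qquad f_h=E\hat f,\qquad \sigma=(nh^3)^{-1/2}.$$

Then $\sigma h=(nh)^{-1/2}$, and (A3) says that $\sigma\log n\to0$.

Both estimators are compared with the rearrangement of a Gaussian process. In the convex case put

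$$u=f,\qquad \hat u=\hat f,\qquad u_h=f_h,\qquad w=1.$$

In the log-concave case, where $f>0$ on $[0,1]$, put

$$u=-\log f,\qquad \hat u=-\log\hat f,\qquad u_h=-\log f_h,\qquad w=-1/f_h.$$

In both cases $w$ has constant sign, $c\le|w|\le C$ and $|w'|\le C$ on $A$. With a Brownian motion $W$, let

$$G(t)=n^{-1/2}\int K_h(t-y)\sqrt{f(y)}\,dW(y),\qquad \Gamma=wG,\qquad g_n=u_h+\Gamma .\tag{5}$$

Write $Y=g_n'=b+\xi$, where $b=u_h'$ and $\xi=\Gamma'$, and let $\varsigma^2(t)=\operatorname{Var}\xi(t)$. The variables $\Gamma(t)$ and $\xi(t)$ depend only on the increments of $W$ in $[t-h,t+h]$. The Itô isometry gives $\operatorname{Var}\Gamma(t)\le C\sigma^2h^2$, $0<\varsigma(t)\le C\sigma$ and, uniformly,

$$\operatorname{Cov}\big(\xi(t),\xi(t+hy)\big)=\sigma^2\Big\{w(t)^2f(t)\int K'(z)K'(z+y)\,dz+O(h)\Big\}.\tag{6}$$

Abbreviate $M=M_{g_n}$ and $D=D_{g_n}$. Our criterion involves the deterministic quantity

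$$\mu_n(x)=\inf_sEM(x,s)=\inf_s\int_AE\Big(\operatorname{sgn}(t-x)\big(s-b(t)\big)+\varsigma(t)N+h_d\zeta\Big)_+dt,\tag{7}$$

where $N$ is standard normal and independent of $\zeta$. Note that $\mu_n(a_l)=0$.

### 2.1 Convex density estimators

The convex estimator is $\hat f_C(x,a)=\rho_{h_d}(\hat f)(x,a)$. The proofs below keep the symbols $u$ and $w$, so that they also apply in Section 2.2. We first pass to the Gaussian model.

**Lemma 2.** *Under (A1)–(A3), the sample and $W$ can be constructed on one probability space so that*

$$\sup_A|\hat f-f_h-G|+\int_A|\hat f'-f_h'-G'|=o_P(\sigma h).$$

*Moreover, $\sup_A|\hat f-f_h|=O_P(\sigma h\sqrt{\log n})$.*

**Proof.** Let $F_n$ and $F$ be the empirical and the true distribution function. By Komlós, Major and Tusnády (1975), we may write

$$F_n-F=n^{-1/2}B\circ F+\varepsilon_n,$$

where $B$ is a Brownian bridge and $\sup|\varepsilon_n|=O_P(\log n/n)$. Represent $B(y)=W_0(y)-yW_0(1)$ with a Brownian motion $W_0$, and set $dW=f^{-1/2}\,d(W_0\circ F)$. Since $\hat f-f_h=(F_n-F)*K_h'$,

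$$\hat f-f_h=G-n^{-1/2}W_0(1)f_h+\varepsilon_n*K_h' .$$

The middle term and its derivative are $O_P(n^{-1/2})$ on $A$. As $K'$ has bounded variation, the last term and its Lipschitz constant are $O_P(\log n/(nh^2))=O_P(\sigma h\cdot\sigma\log n)$. This proves the first claim.

Since $\int K_h'=0$, the value $|\hat f-f_h|(t)$ is at most $C/h$ times the oscillation of $F_n-F$ on $[t-h,t+h]$. Lévy's modulus of continuity for $B$ gives the second claim. □

Lemmas 1 and 2 yield, uniformly in $y\in A$,

$$\hat u(y)=g_n(y)+o_P(\sigma h),\qquad D_{\hat u}(y)=D(y)+o_P(\sigma h).\tag{8}$$

The first theorem does not use any shape of $f$.

**Theorem 1.** *Assume (A1)–(A3). If $\sqrt{nh}\,\mu_n(x)\to0$ and $\sqrt{nh}\,\mu_n(a)\to0$, then*

$$\hat f_C(x,a)-f(x)=\hat f(x)-f(x)+o_P\big((nh)^{-1/2}\big).\tag{9}$$

*Conversely, let $f(x)>0$ and $\sqrt{nh}\,\mu_n(a)\to0$, the latter being automatic for $a=a_l$. Then (9) implies $\sqrt{nh}\,\mu_n(x)\to0$.*

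**Proof.** We have $D\ge0$ and $ED(y)\le\mu_n(y)$, so sufficiency follows from Lemma 1 and (8). For the converse, suppose that $\mu_n(x)\ge\epsilon\sigma h$ along a subsequence. It suffices to show that $P(D(x)\ge\epsilon\sigma h/8)$ stays bounded away from zero along it.

*A variance bound.* For all real $z$,

$$\operatorname{Var}(z+N)_+\le C\,E(z+N)_+ .$$

For $z\ge0$, the variance is at most one and the mean is at least $EN_+$. For $z<0$, integrate the inequality $\int_y^\infty P(N>r)\,dr\le CP(N>y)$ over $y\ge-z$. Averaging over $\zeta$ and using Jensen's inequality gives

$$\operatorname{Var}\psi(\pm(Y(t)-s))\le C\sigma\,E\psi(\pm(Y(t)-s)).$$

Values of $Y$ at distance at least $2h$ are independent. Therefore every integral $U=\int_J\psi(\pm(Y(t)-s))\,dt$ over an interval $J\subset A$ satisfies

$$\operatorname{Var}U\le C\sigma h\,EU.\tag{10}$$

By the Paley–Zygmund inequality, $P(U\ge EU/2)\ge c(\epsilon)>0$ whenever $EU\ge\epsilon\sigma h/4$.

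*Reduction to one level.* Let $U_-(s)$ and $U_+(s)$ be the two integrals in $M(x,s)$. The first is nonincreasing in $s$ and the second is nondecreasing. By continuity there is an $s$ at which their means agree. Call the common mean $\nu$. Then

$$\nu\ge\epsilon\sigma h/2,\qquad D(x)\ge\min\{U_-(s),U_+(s)\}.$$

Split each integral into a near part, over $|t-x|\le2h$, and a far part. The far part of either integral is independent of the whole other integral. If a far part has mean at least $\nu/2$, two applications of the Paley–Zygmund bound give $P(D(x)\ge\nu/4)\ge c(\epsilon)^2$.

*The remaining case.* Suppose both near parts have mean at least $\nu/2$. For a constant $\lambda\ge1$, add to $dW$ the drift $\varphi(y)\,dy$, where

$$\varphi(y)=-\operatorname{sgn}(w)\,\lambda\,h^{-1/2}\Big(\frac{y-x}{h}\Big)^2f(y)^{-1/2}\,1\{|y-x|\le3h\}.$$

Then $\|\varphi\|_2\le C\lambda$. For $|t-x|\le2h$, assumption (A2) shows that $\Gamma(t)$ changes by

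$$-\lambda\sigma h\,|w(t)|\Big\{\Big(\frac{t-x}h\Big)^2+\int y^2K(y)\,dy\Big\}.$$

Thus $Y(t)$ moves up for $t<x$, and down for $t>x$, by at least

$$S(t)=c\lambda\sigma|t-x|/h-C\lambda\sigma h.$$

Let $\tilde\xi$ be an independent copy of $\xi$, and let $\tilde E$ denote expectation over it. Compare the shifted integrand with the unshifted integrand built from $\tilde\xi$. Since $\psi$ is nondecreasing and 1-Lipschitz, each shifted near part is at least $\nu/2-R$, where

$$R=\int_{x-2h}^{x+2h}\tilde E\big(|\xi(t)|+|\tilde\xi(t)|-S(t)\big)_+dt,\qquad ER\le C\sigma h\,(\lambda^{-1}+\lambda h).$$

Choose $\lambda$ so large that eventually $ER\le\epsilon\sigma h/16\le\nu/8$. By Markov's inequality, the event $\{D(x)\ge\nu/4\}$ has probability at least $1/2$ under the shifted law. By the Cameron–Martin formula and the Cauchy–Schwarz inequality, its original probability is at least $\frac14e^{-\|\varphi\|_2^2}$. This is bounded away from zero. □

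We now describe the estimator when (9) may fail. Let $\pi_t$ be the density of $Y(t)+h_d\zeta$, and put

$$\hat H(s)=\int_A\psi'(s-Y(t))\,dt,\qquad H(s)=E\hat H(s),$$

where $\psi'$ is the right derivative. The function $H$ is absolutely continuous and strictly increasing, with $H'(s)=\int_A\pi_t(s)\,dt$. For almost every $s$,

$$\partial_sM(x,s)=\hat H(s)-(x-a_l).$$

Hence the infimum in (7) is attained at the solution $s_n(x)$ of $H(s)=x-a_l$. Define

$$\Lambda_n=\Gamma(x)-M(x,s_n(x))+M(a,s_n(a)),\qquad v_n^2=\operatorname{Var}\Lambda_n,$$

omitting the last term of $\Lambda_n$ if $a=a_l$.

**Theorem 2.** *Assume (A1)–(A3). On a suitable probability space there are standard normal variables $N_n$ such that*

$$\hat f_C(x,a)=f_h(x)-\mu_n(x)+\mu_n(a)+v_nN_n+O_P\big((nh)^{-1/2}\big).$$

*In particular, if $nhv_n^2\to\infty$, then*

$$\frac{\hat f_C(x,a)-f_h(x)+\mu_n(x)-\mu_n(a)}{v_n}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

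This follows from Lemma 1, (8) and the next two lemmas, with $N_n$ taken from an optimal coupling in Lemma 4. Lemma 3 replaces a random quantile by a deterministic one, as in the theory of trimmed means (Stigler, 1973). Here the error bound does not depend on the drift $b$.

**Lemma 3.** *We have $0\le M(x,s_n(x))-D(x)$, and the expectation of this difference is at most $C\sigma h$.*

**Proof.** Write $s_n=s_n(x)$, $\Delta(s)=\hat H(s)-H(s)$ and $y(s)=|H(s)-H(s_n)|$. Convexity of $M(x,\cdot)$ gives

$$M(x,s_n)-D(x)=\int_{s_n}^\infty\big(H(s_n)-\hat H(s)\big)_+ds+\int_{-\infty}^{s_n}\big(\hat H(s)-H(s_n)\big)_+ds\le\int\big(|\Delta(s)|-y(s)\big)_+ds .$$

Let $\Pi_t(s)=\psi'(s-Y(t))\in[0,1]$ and $V(s)=\int_AE|\Pi_t(s)-E\Pi_t(s)|\,dt$. We need three facts.

(a) $V(s)\le C\sigma H'(s)$. Indeed, $\Pi_t(s)$ is the average over $\zeta$ of $1\{Y(t)+h_d\zeta\le s\}$. Apply the bound $\Phi(z)(1-\Phi(z))\le C\Phi'(z)$ for the normal distribution function conditionally on $\zeta$. This gives $E|\Pi_t-E\Pi_t|\le C\varsigma(t)\pi_t(s)$.

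(b) $|V(s)-V_0|\le2y(s)$, where $V_0=V(s_n)$. This holds because each $\Pi_t$ is nondecreasing in $s$.

(c) $E|\Delta|\le V$, $E\Delta^2\le ChV$ and $E\Delta^4\le C(h^2V^2+h^3V)$. To see this, split $A$ into intervals of length at most $2h$, all but the last of length exactly $2h$. The corresponding centered summands of $\Delta$ are bounded by $2h$, and their first absolute moments sum to at most $V$. The even ones are independent, and so are the odd ones.

By (c) and the inequality $(|\Delta|-y)_+\le\Delta^4/y^3$,

$$\frac{E(|\Delta|-y)_+}{V}\le C\min\Big\{1,\ \sqrt{\frac hV},\ \frac{h^2V+h^3}{y^3}\Big\}.$$

Use (a) and substitute $y=y(s)$ on each side of $s_n$. It remains to show that the integral in $y$ of this bound is $O(h)$. Put $y_0=\max\{h,\sqrt{hV_0}\}$.

For $y>y_0$, fact (b) bounds the integral by

$$C\int_{y_0}^\infty\frac{h^2V_0+2h^2y+h^3}{y^3}\,dy\le Ch .$$

Consider $y\le y_0$. If $V_0\le16h$, then $y_0\le4h$ and the integral is at most $Ch$. Otherwise $y_0\le V_0/4$, so $V\ge V_0/2$ by (b), and the integral is at most $Cy_0\sqrt{h/V_0}=Ch$. □

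**Lemma 4.** *The $L^1$-Wasserstein distance between the law of $\Lambda_n$ and $\mathcal N(E\Lambda_n,v_n^2)$ is at most $C\sigma h$.*

**Proof.** We may assume $v_n>0$. To avoid a lower bound on $v_n$ we pass to martingale differences, an idea used for $m$-dependent sums by Janson (2021).

Split $[0,1]$ into consecutive blocks of length $2h$, the last possibly shorter. Let $\mathcal F_j$ be generated by the increments of $W$ in the first $j$ blocks, and put

$$\Delta_j=E(\Lambda_n\mid\mathcal F_j)-E(\Lambda_n\mid\mathcal F_{j-1}).$$

Each integrand in $\Lambda_n$, and also $\Gamma(x)$, involves at most two adjacent blocks. Hence $\Delta_j$ depends only on blocks $j-1$ and $j$. The $\Delta_j$ are therefore 1-dependent, and $\sum_jE\Delta_j^2=v_n^2$.

Add to $dW$ a drift $\varphi$ supported in block $j$. This changes $\Gamma(x)$ by at most $C\sigma h\|\varphi\|_2$. It changes $\xi(t)$ by at most $C\sigma\|\varphi\|_2$, and only on an interval of length $4h$. Thus, given $\mathcal F_{j-1}$, the variable $\Delta_j$ is a centered $L$-Lipschitz functional of the noise in block $j$, with $L=C\sigma h$. The Gaussian Poincaré inequality (Bogachev, 1998) gives

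$$E(\Delta_j^2\mid\mathcal F_{j-1})\le L^2,\qquad\operatorname{Var}(\Delta_j^2\mid\mathcal F_{j-1})\le4L^2E(\Delta_j^2\mid\mathcal F_{j-1}).$$

Consequently $E\Delta_j^4\le5L^2E\Delta_j^2$ and, by Cauchy–Schwarz, $E|\Delta_j|^3\le\sqrt5\,L\,E\Delta_j^2$.

For centered 1-dependent variables, Stein's method (Ross, 2011, Section 3.2) bounds the Wasserstein distance of $\sum_j\Delta_j/v_n$ from $\mathcal N(0,1)$ by

$$C\Big\{v_n^{-3}\sum_jE|\Delta_j|^3+v_n^{-2}\Big(\sum_jE\Delta_j^4\Big)^{1/2}\Big\}.$$

This is at most $CL/v_n$. Multiplying by $v_n$ proves the lemma. □

We next evaluate $\mu_n$ and $v_n$ when the order of the curvature is known. Say that **$(C_\gamma)$ holds at $x$** if $u$ is convex on $[0,1]$, $f(x)>0$, and one of the following is true.

1. $K\ge0$ and $0<\gamma<\infty$. Near $x$, the derivative $u'$ is absolutely continuous and $u''(t)\asymp|t-x|^{\gamma-1}$ almost everywhere.
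2. $K\ge0$, $\gamma=\infty$, and $u$ is affine near $x$.
3. $\gamma=1$, $f\in C^2([0,1])$ and $u''(x)>0$. Here $K$ may take negative values.

**Theorem 3.** *Assume (A1)–(A3) and $(C_\gamma)$ at $x$. Let $h_d\to0$ and write $\hat f_C(x)=\hat f_C(x,a_l)$.*

*(i) The expansion (9) holds if and only if $\gamma<\infty$,*

$$nh^{3+2\gamma}\to\infty\qquad\text{and}\qquad nh^{3-2\gamma}h_d^4\to0 .$$

*For the remaining parts, let $h_d=O(\sigma)$.*

*(ii) If $\gamma=\infty$ or $nh^{3+2\gamma}\to0$, then*

$$\frac{\hat f_C(x)-f_h(x)+\mu_n(x)}{v_n}\xrightarrow{\mathcal D}\mathcal N(0,1),\qquad\mu_n(x)\asymp\sigma^{1+1/\gamma},\qquad v_n^2\asymp\sigma^{2+1/\gamma}h .$$

*(iii) If $\gamma<\infty$ and $nh^{3+2\gamma}\asymp1$, then $\sqrt{nh}\,(\hat f_C(x)-f_h(x))$ is tight, and every subsequential limit is nondegenerate and not normal.*

*Consequently, for $\gamma<\infty$ and $h_d=O(\sigma)$, the estimator $\hat f_C(x)$ is asymptotically normal under some centering and scaling if and only if $nh^{3+2\gamma}$ has no limit point in $(0,\infty)$.*

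**Proof.** *The drift.* For $\gamma<\infty$ put $\beta(y)=y\max(y,h)^{\gamma-1}$. We claim that

$$\operatorname{sgn}(t-x)\,\big(b(t)-b(x)\big)\asymp\beta(|t-x|),\qquad t\in A.\tag{11}$$

In case 1, $b'=K_h*f''\asymp\max(|t-x|,h)^{\gamma-1}$ on a fixed neighborhood of $x$, and integration gives (11) there. Outside that neighborhood both sides are of order one, because $b(t)$ is an average of the monotone bounded function $u'$ over $[t-h,t+h]$. In case 3, $u'$ itself satisfies (11) and $b'-u''\to0$ uniformly on $A$. In case 2, the left side of (11) is nonnegative and vanishes near $x$.

*The order of $\mu_n$.* Let $\tau=\sigma+h_d$. For $\gamma<\infty$ define $\ell$ by $\beta(\ell)=\tau$, so that $\ell\to0$. For $\gamma=\infty$ let $\ell$ be a small constant. Then

$$\mu_n(x)\asymp\tau\ell,\qquad|s_n(x)-b(x)|\le C\tau .\tag{12}$$

For the upper bound on $\mu_n$, take $s=b(x)$ in (7). The integrand is at most $C\tau$, which settles $\gamma=\infty$. For $\gamma<\infty$ it is at most $C\tau\exp\{-c\beta(|t-x|)/\tau\}$, and $\beta(y\ell)\ge y^{\min(\gamma,1)}\tau$ for $y\ge1$.

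For the lower bound, (6) gives $\varsigma(t)\asymp\sigma$ near $x$. Hence $E(\varsigma(t)N+h_d\zeta)_+\ge c\tau$ there by Jensen's inequality. If $s\le b(x)$ and $\epsilon$ is a small constant, the integrand in (7) is at least $c\tau/2$ on $[x-\epsilon\ell,x]$. If $s\ge b(x)$, use $[x,x+\epsilon\ell]$.

Finally, $\psi(y)\ge y$ gives

$$\mu_n(x)\ge\int_x^{x+\ell}\big(s_n(x)-b(t)\big)\,dt\ge\ell\,\big(s_n(x)-b(x)-C\tau\big).$$

The interval to the left of $x$ gives the opposite bound. This proves (12).

*Part (i).* By Theorem 1 and (12), the expansion (9) is equivalent to $\tau\ell=o(\sigma h)$. Since $\tau\ge\sigma$, this forces $\ell=o(h)$, hence $\gamma<\infty$ and $\ell=\tau h^{1-\gamma}$. So it implies $\tau^2=o(\sigma h^\gamma)$. Conversely, $\tau^2=o(\sigma h^\gamma)$ gives $\tau=o(h^\gamma)$ and the same formula for $\ell$. The relation $\tau^2=o(\sigma h^\gamma)$ is the stated pair of conditions.

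*Part (ii).* Here $\tau\asymp\sigma$, $\ell\asymp\sigma^{1/\gamma}$ and $\ell/h\to\infty$. By (10) and (12),

$$v_n^2\le C\sigma^2h^2+C\sigma h\,\mu_n(x)\le C\sigma^2h\ell .$$

The projection of $\Lambda_n$ on the second Wiener chaos is $-\frac12\int_A\pi_t(s_n(x))\,(\xi(t)^2-\varsigma^2(t))\,dt$. Therefore

$$v_n^2\ge\frac12\iint\pi_t(s_n(x))\,\pi_{t'}(s_n(x))\operatorname{Cov}\big(\xi(t),\xi(t')\big)^2\,dt\,dt' .$$

For $|t-x|\le\ell$, the drift bounds and (12) give $\pi_t(s_n(x))\ge c/\sigma$. By (6), the covariance is at least $c\sigma^2$ if in addition $|t-t'|\le ch$. Thus $v_n^2\ge c\sigma^2h\ell$. In particular $nhv_n^2\to\infty$, and Theorem 2 applies.

*Part (iii).* Here $\sigma\asymp h^\gamma$ and $\ell\asymp h$. By (8), it suffices to study

$$T_n=\frac{g_n(x)-D(x)-u_h(x)}{\sigma h}.$$

This sequence is tight, since $ED(x)\le\mu_n(x)\le C\sigma h$. Let $T$ be a subsequential limit.

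We have $T_n\le\Gamma(x)/(\sigma h)$, and the right side is centered normal with variance bounded away from zero and infinity. So $T$ is unbounded below, and hence nondegenerate.

By Lemma 1, the function $g_n-D$ is convex and lies below $g_n$. Its value at $x$ is therefore at most the average of $g_n$ over $[x-Lh,x+Lh]$, for every fixed $L\ge1$. By (11), the average of $u_h-u_h(x)$ is at most $C_L\sigma h$. The average of $\Gamma$ is centered normal with variance at most $C\sigma^2h^2/L$. It follows that

$$P(T>C_L+y)\le e^{-cLy^2}\qquad\text{for all }y>0,\ L\ge1,$$

with $c$ independent of $L$. No nondegenerate normal law has this property.

For the final assertion, note that $h_d=O(\sigma)$ makes the second condition in (i) a consequence of the first. Now argue along subsequences, using the central limit theorem for $\hat f(x)$, part (ii), and part (iii) together with the convergence of types theorem. □

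Part (iii) also shows that the remainder in Theorem 2 cannot be improved to $o_P((nh)^{-1/2})$. At a point of positive curvature the constants are explicit. Put

$$r(y)=\frac{\int K'(z)K'(z+y)\,dz}{\int K'^2}.$$

**Corollary 1.** *Assume (A1)–(A3) and $(C_1)$ at $x$. Let $f''$ be continuous near $x$, let $h_d=0$, and put $\omega=f(x)\int K'^2$.*

- *If $nh^5\to\infty$, then $\sqrt{nh}\,(\hat f_C(x)-f_h(x))\xrightarrow{\mathcal D}\mathcal N\big(0,f(x)\int K^2\big)$.*
- *If $nh^5\asymp1$, then $\hat f_C(x)-f(x)=O_P(n^{-2/5})$, and there is no normal limit.*
- *If $nh^5\to0$, then $\mu_n(x)\sim\omega/(2f''(x)nh^3)$ and*

$$n^{3/4}h^{7/4}\big(\hat f_C(x)-f_h(x)+\mu_n(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac{2\,\omega^{3/2}}{3\sqrt\pi\,f''(x)}\int\big\{(1-r(y))^{3/2}-1\big\}\,dy\Big).$$

**Proof.** Since $f_h(x)-f(x)=O(h^2)$, only the constants in the last case remain to be found. Put

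$$\varsigma_0^2=\sigma^2w(x)^2f(x)\int K'^2,\qquad \ell_0=\varsigma_0/u''(x).$$

Substitute $t=x+\ell_0z$ and $s=b(x)+\varsigma_0\theta$ in (7). Then $(b(t)-b(x))/\varsigma_0\to z$ and $\varsigma(t)/\varsigma_0\to1$. Dominated convergence, justified by (11), gives

$$\frac{EM(x,s)}{\varsigma_0\ell_0}\to\frac12E(N-\theta)_+^2+\frac12E(N+\theta)_+^2=\frac{1+\theta^2}2 .$$

These functions are convex in $\theta$. Hence $\mu_n(x)\sim\varsigma_0\ell_0/2$ and $s_n(x)=b(x)+o(\sigma)$.

Write $\operatorname{Var}M(x,s_n(x))$ as a double integral of covariances, and substitute $t'=t+hy$, noting that $h=o(\ell_0)$. The covariances vanish for $|y|>2$. By the pointwise bound preceding (10), they are at most $C\sigma^2e^{-c|z|}$ in absolute value. By (6) and dominated convergence,

$$\frac{\operatorname{Var}M(x,s_n(x))}{\varsigma_0^2\ell_0h}\to\int I(r(y))\,dy,\qquad I(r)=\int\operatorname{Cov}\big((N-|z|)_+,(N'-|z|)_+\big)\,dz,$$

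where $N,N'$ are standard normal with correlation $r$. The second derivative in $r$ of this covariance is the joint density of $(N,N')$ at $(|z|,|z|)$. Integrating in $z$ gives $I''(r)=1/(2\sqrt{\pi(1-r)})$. As $I(0)=0$, the function $I(r)$ equals $\frac2{3\sqrt\pi}\{(1-r)^{3/2}-1\}$ plus a multiple of $r$. The latter integrates to zero, because $\int K'=0$ implies $\int r(y)\,dy=0$. The contribution of $\Gamma(x)$ to $v_n^2$ is negligible. □

**Remark 1 (Comparison with Birke's theorem).** Let $f\in C^2([0,1])$ be convex, with $f''(x)>0$ and $f''(a)>0$. Birke's argument also divides by the curvature at $a$. The upper bound in (12), which does not use positivity of $f$, gives $\mu_n(x)+\mu_n(a)=O(\sigma^2+h_d^2)$. So, under (A1) and (A2), the expansion (9) holds for kernels of every order $p\ge2$ as soon as

$$h\to0,\qquad nh^5\to\infty,\qquad nh\,h_d^4\to0 .$$

These conditions follow from (2). They impose no upper rate on $h$ and no lower bound on $h_d$. By Theorem 3(i), the last two are necessary when $a=a_l$ and $f(x)>0$.

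**Remark 2 (Interior anchors).** Let $a\ne x$ be fixed. Assume $(C_\gamma)$ at both points with the same finite $\gamma$, and let $h_d=O(\sigma)$. Then the final assertion of Theorem 3 also holds for $\hat f_C(x,a)$.

The case $nh^{3+2\gamma}\to\infty$ is covered by Theorem 1. For the other cases, let $M^\circ(x,s)$ be $M(x,s)$ with the integrals restricted to a small fixed neighborhood of $x$. Its minimum is $o_P(1)$. For every small fixed $\eta>0$,

$$M^\circ(x,s)\ge\eta\,\big(|s-b(x)|-C\eta^\gamma\big)-\int_A|\xi|,$$

so its minimizers are $b(x)+o_P(1)$. At such $s$, with probability tending to one, (11) gives $M-M^\circ\le\int_A(|\xi|-c)_+$. This bound has mean at most $Ce^{-c/\sigma^2}=o(\sigma h)$. The same argument applies at $a$.

Up to $o_P(\sigma h)$, the terms $g_n(x)-D(x)$ and $D(a)$ are thus independent. In regime (ii) both are asymptotically normal, and so is their sum. In regime (iii) both are tight after centering and division by $\sigma h$, and Cramér's decomposition theorem excludes a normal limit of the sum.

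For general $f$ and $h_d$, we do not classify the limits in the case where (9) fails and $nhv_n^2$ stays bounded.

### 2.2 Log-concave density estimators

Now let $f>0$ on $[0,1]$, and use $u=-\log f$, $u_h=-\log f_h$ and $w=-1/f_h$ in the definitions of $\mu_n$, $v_n$ and $(C_\gamma)$. The log-concave estimator is

$$\hat f_{lc}(x,a)=\exp\{-\hat u_C(x,a)\},\qquad\hat u_C=\rho_{h_d}(-\log\hat f).$$

It is defined on the event that $\hat f>0$ on $A$, whose probability tends to one by Lemma 2.

**Theorem 4.** *Assume (A1)–(A3) and $f>0$ on $[0,1]$. Then Theorems 1–3 hold with $\hat u_C,\hat u,u_h,u$ in place of $\hat f_C,\hat f,f_h,f$ in their conclusions. In particular,*

$$\hat f_{lc}(x,a_l)=\hat f(x)+o_P\big((nh)^{-1/2}\big)\quad\Longleftrightarrow\quad\sqrt{nh}\,\mu_n(x)\to0 .$$

*Under the assumptions of Theorem 3(ii),*

$$\frac{\hat f_{lc}(x,a_l)-f_h(x)e^{\mu_n(x)}}{f(x)\,v_n}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

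*Under those of Theorem 3(iii), $\sqrt{nh}\,(\hat f_{lc}(x,a_l)-f_h(x))$ is tight and has no normal subsequential limit.*

The proofs in Section 2.1 used the convex case only to obtain (8) and the bounds on the drift. The theorem therefore follows from the next lemma and the delta method.

**Lemma 5.** *Relation (8) holds in the log-concave case. Under $(C_\gamma)$, so do (11) and its counterpart for $\gamma=\infty$.*

**Proof.** Let $\eta=(\hat f-f_h)/f_h$, so that $\hat u=u_h-\log(1+\eta)$. Lemma 2 gives $\sup_A|\eta|=O_P(\sigma h\sqrt{\log n})$, and a second moment bound gives $\int_A|\eta'|=O_P(\sigma)$.

The function $\eta-\log(1+\eta)$ has supremum $O_P(\sigma^2h^2\log n)$. Its derivative $\eta\eta'/(1+\eta)$ has $L^1$-norm $O_P(\sigma^2h\sqrt{\log n})$. Both are $o_P(\sigma h)$ by (A3). By Lemma 2, $-\eta$ differs from $\Gamma=-G/f_h$ by $o_P(\sigma h)$ in the same two norms. Lemma 1 now gives (8).

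Suppose $K\ge0$. Let $E_t$ and $\operatorname{Var}_t$ refer to the probability density proportional to $K_h(t-y)f(y)$. Then $b(t)=E_tu'$ is again an average of $u'$ over $[t-h,t+h]$. This settles case 2, and the points far from $x$ in case 1. Near $x$ in case 1,

$$b'(t)=E_tu''-\operatorname{Var}_t(u').$$

With $m=\max(|t-x|,h)$, the first term is of exact order $m^{\gamma-1}$. The second is $O(h^2m^{2\gamma-2})=o(m^{\gamma-1})$. Integration gives (11). In case 3, $f_h$ and its first two derivatives converge uniformly on $A$, so $b'-u''\to0$ uniformly, as before. □

Remarks 1 and 2 carry over with $u''$ in place of $f''$. The proof of Corollary 1 gives its last formula for $\hat u_C-u_h+\mu_n$, with $u''(x)$ in place of $f''(x)$ and $\omega=\int K'^2/f(x)$.

## 3 Examples

Throughout this section, (A1)–(A3) hold, $K\ge0$ and $a=a_l$.

**The optimal bandwidth.** Let $h\asymp n^{-1/5}$ be deterministic and $h_d=h^2$. These are the orders used in Birke's simulations. For a normal density, $(C_1)$ holds in the log-concave case. The estimator $\hat f_{lc}$ then attains the rate $n^{-2/5}$, but it has no normal limit.

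For an exponential density, $u$ is affine and $\gamma=\infty$. The estimator is asymptotically normal, with fluctuations of order $n^{-3/10}$. Its center lies above $f(x)$ by an amount of order $n^{-1/5}$. In this case the rearrangement loses the rate of the kernel estimator.

**The end of a linear piece.** Theorem 1 also detects thresholds that are not powers of $n$. Let $f$ be convex with $f(x)>0$, and let $h_d=0$. Suppose that $f'$ is absolutely continuous near $x$, with $f''=0$ just to the left of $x$ and $f''\asymp1$ just to the right. Then (9) holds if $nh^5/\log n\to\infty$, and it fails if $nh^5/\log n\to0$.

For the first claim, $b$ is nondecreasing and $|b(t)-b(x)|\ge c\min(|t-x|,h)$. Taking $s=b(x)$ in (7) gives

$$\mu_n(x)\le C\sigma^2+C\sigma e^{-cnh^5}=o(\sigma h).$$

For the second claim, put $\theta=\sigma\sqrt{\epsilon\log n}$ with a small constant $\epsilon>0$. Then $h=o(\theta)$ and $\theta\to0$. If $s\ge b(x)+\theta$, the interval $[x,x+c\theta]$ contributes at least $c\theta^2$ to (7). If $s\le b(x)+\theta$, then $b(t)-s\ge-2\theta$ on an interval of fixed length to the left of $x$. That interval contributes at least $c\sigma n^{-C\epsilon}$. Since eventually $h\le n^{-1/6}$, both lower bounds are of larger order than $\sigma h$.

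## References

Anevski, D. and Fougères, A.-L. (2019). Limit properties of the monotone rearrangement for density and regression function estimation. *Bernoulli* **25**, 549–583.

Anevski, D. and Hössjer, O. (2006). A general asymptotic scheme for inference under order restrictions. *Ann. Statist.* **34**, 1874–1930.

Balabdaoui, F., Rufibach, K. and Wellner, J.A. (2009). Limit distribution theory for maximum likelihood estimation of a log-concave density. *Ann. Statist.* **37**, 1299–1331.

Birke, M. (2008). Shape constrained kernel density estimation. Technical Report 2008,08, SFB 475, Technische Universität Dortmund.

Birke, M. and Dette, H. (2007). Estimating a convex function in nonparametric regression. *Scand. J. Statist.* **34**, 384–404.

Bogachev, V.I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

Chen, X., Chernozhukov, V., Fernández-Val, I., Kostyshak, S. and Luo, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.* **22**.

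Chen, Y. and Wellner, J.A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.* **10**, 171–209.

Davydov, Yu. and Thilly, E. (2002). Convex rearrangements of Gaussian processes. *Theory Probab. Appl.* **47**.

Dette, H., Kroll, M. and Volgushev, S. (2026). Limiting properties of monotone rearrangements of estimators when the truth is flat. arXiv:2608.25811.

Dette, H., Neumeyer, N. and Pilz, K.F. (2006). A simple nonparametric estimator of a strictly monotone regression function. *Bernoulli* **12**, 469–490.

Groeneboom, P., Jongbloed, G. and Wellner, J.A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29**, 1653–1698.

Janson, S. (2021). A central limit theorem for $m$-dependent variables. arXiv:2108.12263.

Komlós, J., Major, P. and Tusnády, G. (1975). An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131.

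Rockafellar, R.T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* **2**, 21–41.

Ross, N. (2011). Fundamentals of Stein's method. *Probab. Surv.* **8**, 210–293.

Stigler, S.M. (1973). The asymptotic distribution of the trimmed mean. *Ann. Statist.* **1**, 472–477.

Westling, T., van der Laan, M.J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Stat.* **14**, 3032–3069.
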